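# SPARSE EXTREME SOLUTIONS AND SMOOTHED COMPLEXITY OF THE SYMMETRIC TENSOR QUADRATIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tensor quadratic eigenvalue complementarity problem for symmetric tensors of fixed order and large dimension $n$, with a strictly copositive leading tensor. The entries are independent, bounded and carry a fixed amount of noise; otherwise their distributions are arbitrary. We prove that, with high probability, the problem is solvable if and only if one of its principal subproblems of dimension $O(\ln n/\ln\ln n)$ is solvable. For rational data of polynomial length, this gives an always correct method that decides solvability and computes the extreme eigenvalues exactly, in time $n^{O(\ln n/\ln\ln n)}$ with high probability. For every tensor order, the dimension bound is optimal up to a constant factor. Under the randomized exponential time hypothesis, so is the exponent. Finally, for a symmetric matrix with independent uniform entries, we show that the largest support of a local maximizer on the simplex has size $(4+o(1))\ln n/\ln\ln n$ in probability.

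**Key words:** *tensor quadratic eigenvalue complementarity problem, strictly copositive tensor, sparse solution, smoothed analysis*

**Mathematics Subject Classification:** *15A18, 15A69, 60B20, 68Q25, 90C33*

## 1 Introduction

For matrices $A,B\in\mathbb R^{n\times n}$, the eigenvalue complementarity problem asks for a number $\lambda$ and a nonzero vector $x\ge0$ such that $(\lambda A-B)x$ is nonnegative and orthogonal to $x$. Seeger [27] replaced the linear pencil by a quadratic one. Existence conditions for the resulting problem appear in [7, 27], and its symmetric case is treated in [15].

The tensor versions go back to Ling, He and Qi [20, 21]. Their solutions can be sought by semismooth Newton methods [12], and for generic linear pencils all eigenvalues can be computed by semidefinite relaxations [14]. These methods do not come with subexponential bounds on the running time.

We use the following notation. Let $J_n=\{1,\dots,n\}$, and let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\mathcal T=(t_{i_1\dots i_m})$, contracting the last $m$, $m-1$ or $m-2$ indices with $x$ gives the number $\mathcal Tx^m$, the vector $\mathcal Tx^{m-1}$ or the matrix $\mathcal Tx^{m-2}$. Put
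$$\Delta=\{x\ge0:\mathbf 1^Tx=1\},\qquad v(\mathcal T)=\min_{x\in\Delta}\mathcal Tx^m,\qquad |\mathcal T|=\max|t_{i_1\dots i_m}|.$$
A subscript $S\subseteq J_n$ denotes a principal subtensor or submatrix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values.

Given $\mathcal A,\mathcal B,\mathcal C\in\mathbb R^{[m,n]}$, let $\mathcal P(\lambda)=\lambda^2\mathcal A+\lambda\mathcal B+\mathcal C$. The tensor quadratic eigenvalue complementarity problem (TQEiCP) of Li, Du and Zhang [19] asks for an eigenvalue $\lambda\in\mathbb R$ and an eigenvector $x$ satisfying
$$x\in\Delta,\qquad \mathcal P(\lambda)x^{m-1}\ge0,\qquad \mathcal P(\lambda)x^m=0.\tag{1.1}$$
They asked when (1.1) is solvable and how to solve it efficiently. They proved solvability when $\mathcal A$ is strictly copositive and $\mathcal C$ is not an $S_0$-tensor, a condition that is not necessary. On their two examples generated by symmetrizing uniform random arrays, their Newton method failed from 90% and 86% of the starting points.

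Both questions are hard in the worst case, even for symmetric matrices. Deciding solvability contains the clique problem [22]. Finding a solution contains the CLS-complete problem of finding a KKT point of a quadratic form on $\Delta$ [16]. We therefore turn to smoothed analysis [28], in the bounded density form of [2], where an adversary chooses a separate distribution for every entry.

Our main results concern symmetric tensors of fixed order, a fixed noise level, large $n$ and a strictly copositive $\mathcal A$.

- With probability at least $1-1/n$, solvability and the extreme eigenvalues are determined by principal subproblems of dimension at most $50m\ln n/\ln\ln n$ (Theorem 3.8).
- This property has a checkable certificate. For rational data of polynomial length, we obtain an exact method that never errs and, with the same probability, takes time $n^{O(\ln n/\ln\ln n)}$ (Theorem 4.2).
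- The dimension bound is optimal up to a constant factor. Under the randomized exponential time hypothesis, the exponent is too (Theorem 4.5).

The closest earlier work concerns random quadratic forms on $\Delta$. Chen, Peng and Zhang [10], Chen and Peng [9], and Chen and Pittel [11] proved sparsity of the global optimizer for matrix ensembles with identically distributed off-diagonal entries. For uniform entries, Kingman [18] bounded the support of every local maximizer by $2.49\sqrt n$. Pittel [25] improved this to $2.14\sqrt n$ and obtained a logarithmic bound for a restricted class of local maximizers. Theorem 3.10 determines the asymptotic value of the largest support.

Like [9, 18], we use the second-order optimality condition. For $m\ge3$ there is a further difficulty: the noise in the Hessian averages out at vectors with many small coordinates. We exclude such vectors by a separate argument that uses global optimality. Sparse grids and sampling on $\Delta$ are familiar from approximation schemes [4, 13, 23]; see also [3]. Here sampling is used to certify an exact solution.

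Section 2 gives the model and the tools. Section 3 proves the solvability criterion and the result on matrices. Section 4 presents the method and the lower bounds, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** A tensor $\mathcal T$ is *strictly copositive* if $v(\mathcal T)>0$. It is an *$S_0$-tensor* if $\mathcal Tx^{m-1}\ge0$ for some $x\in\Delta$.

**Definition 2.2.** Let $\phi$ be a positive integer. A random symmetric tensor in $\mathbb R^{[m,n]}$ is *$\phi$-spread* if its entries with $i_1\le\dots\le i_m$ are independent, take values in $[-1,1]$, and each lies in any given interval of length $\ell\ge1/n$ with probability at most $\phi\ell$. A triple is $\phi$-spread if it consists of three independent $\phi$-spread tensors.

For example, take any symmetric tensor with entries in $[-\frac12,\frac12]$, and add symmetric noise with independent entries uniform on $[-\sigma,\sigma]$, where $\sigma\le\frac12$. The result is $\lceil1/(2\sigma)\rceil$-spread. The symmetrized uniform arrays of [19, Examples 4.6 and 4.7] are $m!$-spread. The restriction $\ell\ge1/n$ allows rational entries.

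The following variational description is standard; compare [15, 21].

**Proposition 2.3.** *Let $\mathcal A,\mathcal B,\mathcal C$ be symmetric, with $\mathcal A$ strictly copositive. The set $Z=\{\lambda:v(\mathcal P(\lambda))\le0\}$ is compact and contains all eigenvalues. If $Z\ne\emptyset$, then $\max Z$ and $\min Z$ are eigenvalues. The eigenvectors of each of them are exactly the minimizers of $\mathcal P(\lambda)x^m$ on $\Delta$.*

*Proof.* The function $v(\mathcal P(\lambda))$ is continuous and tends to $+\infty$ as $|\lambda|\to\infty$. Thus $Z$ is compact, and it contains the eigenvalues by (1.1).

At $\lambda=\max Z$ or $\lambda=\min Z$, continuity gives $v(\mathcal P(\lambda))=0$. Hence every eigenvector is a minimizer. Conversely, at a minimizer $x$, differentiation towards the $i$th vertex of $\Delta$ gives $(\mathcal P(\lambda)x^{m-1})_i\ge\mathcal P(\lambda)x^m=0$. □

We use the inequalities of Hoeffding, Efron–Stein and Harris [6], together with the following results. Here $c$ is an absolute constant.

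**Proposition 2.4.**

(i) [26] *If $\xi_1,\dots,\xi_r$ are independent with densities at most $D$ and $w\ne0$, then $\sum w_i\xi_i$ has density at most $\sqrt2D/\|w\|$.*

(ii) (Urysohn's inequality [24].) *If $\Omega\subset\mathbb R^d$ is compact and convex and $g$ is a standard Gaussian vector, then*
$$\operatorname{vol}(\Omega)^{1/d}\le\frac cd\,\mathbb E\max_{h\in\Omega}g^Th.$$

(iii) [29] *Let $G$ be a symmetric $k\times k$ matrix with zero diagonal. If its entries above the diagonal are independent, centered, and either standard Gaussian or bounded by $1$, then $\mathbb E\|G\|\le c\sqrt k$.*

(iv) [1, Chapters 13 and 14] *Consider $r$ polynomial equations and inequalities and a polynomial objective in $p$ variables, with degrees at most $d$ (where $d\ge2$) and $b$-bit integer coefficients. In $(rd)^{O(p)}b^{O(1)}$ bit operations one can decide feasibility and, if the optimum is attained, compute it and an optimizer as real algebraic numbers.*

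## 3 The Solvability of Randomly Perturbed TQEiCP

We first find deterministic conditions under which all minimizers on $\Delta$ are sparse. We then show that spread triples satisfy them.

For a symmetric tensor $\mathcal T$ and a set $S$ with $|S|\ge m$, let $\operatorname{av}_S(\mathcal T)$ be the average of $t_{i_1\dots i_m}$ over the $m$-element subsets $\{i_1,\dots,i_m\}$ of $S$. In the next three lemmas, $\mathcal T$ is symmetric and $|\mathcal T|\le1$.

**Lemma 3.1.** (i) *For every $S$ with $|S|\ge m$, we have $v(\mathcal T)\le\operatorname{av}_S(\mathcal T)+m^2/|S|$.*

(ii) *For $x\in\Delta$ and $m\le K\le n$, there is a $K$-element set $S$ such that*
$$\operatorname{av}_S(\mathcal T)\le\mathcal Tx^m+mK\|x\|^2.$$

*Proof.* For (i), evaluate the form at the uniform vector on $S$. The proportion of tuples with a repeated index is at most $\binom m2/|S|$. Each such entry differs from $\operatorname{av}_S(\mathcal T)$ by at most $2$.

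For (ii), draw $K$ indices independently with distribution $x$. Average the corresponding entries of $\mathcal T$ over all $m$-element sets of positions in this list. The average has expectation $\mathcal Tx^m$.

The expected number of positions that repeat an earlier index is at most $\binom K2\|x\|^2$. Replace the indices at these positions by distinct unused ones, obtaining a $K$-element set $S$. Each replacement changes the average by at most $2m/K$. Hence $\mathbb E\operatorname{av}_S(\mathcal T)\le\mathcal Tx^m+mK\|x\|^2$. □

**Lemma 3.2.** *If $x$ is a local minimizer of $\mathcal Tx^m$ on $\Delta$ and $I\subseteq\operatorname{supp}x$ has $k$ elements, then $\|(\mathcal Tx^{m-2})_I\|_*\le4k$.*

*Proof.* Let $H=(\mathcal Tx^{m-2})_I$, whose entries lie in $[-1,1]$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. Both signs of every direction in $\mathbf 1^\perp$ are feasible at $x$, so $\Pi H\Pi$ is positive semidefinite. Therefore
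$$\|\Pi H\Pi\|_*=\operatorname{tr}H-\mathbf 1^TH\mathbf 1/k\le2k.$$
The matrix $H-\Pi H\Pi$ has rank at most $2$, and its Frobenius norm is at most $\|H\|_F\le k$. Its nuclear norm is thus at most $\sqrt2k$. □

Let $\Delta_k=\{y\in\Delta:ky\in\mathbb Z^n\}$. This set has at most $n^k$ elements.

**Lemma 3.3.** *Let $m\ge3$ and $k\ge m^2$. Let $x$ be a local minimizer of $\mathcal Tx^m$ on $\Delta$ with $|\operatorname{supp}x|\ge2k$ and $\|x\|\ge12/k$. Then there are $y\in\Delta_k$ and a $k$-element set $I$, disjoint from $\operatorname{supp}y$, such that*
$$\|y\|\ge\|x\|/2,\qquad\|(\mathcal Ty^{m-2})_I\|_*\le8mk.$$

*Proof.* Fix $I_0\subseteq\operatorname{supp}x$ with $|I_0|=2k$. Let $y$ be the empirical distribution of $k$ independent draws from $x$, and put $D=(\mathcal Ty^{m-2}-\mathcal Tx^{m-2})_{I_0}$.

The entry $(\mathcal Ty^{m-2})_{ij}$ is an average over $(m-2)$-tuples of positions. A tuple of distinct positions contributes a term with expectation $(\mathcal Tx^{m-2})_{ij}$. Hence $|\mathbb ED_{ij}|\le m^2/k$.

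Changing one draw changes $D_{ij}$ by at most $2m/k$, so the Efron–Stein inequality gives $\operatorname{Var}D_{ij}\le2m^2/k$. Since $k\ge m^2$, we get $\mathbb ED_{ij}^2\le3m^2/k$ and $\mathbb E\|D\|_F^2\le12m^2k$. Thus $\|D\|_F\le6m\sqrt k$ with probability at least $2/3$.

The variable $x^Ty$ has mean $\|x\|^2$ and variance at most $\sum x_i^3/k\le\|x\|^3/k$. By Chebyshev's inequality,
$$\Pr\{x^Ty<\|x\|^2/2\}\le\frac4{k\|x\|}\le\frac13.$$
So some $y$ satisfies both $\|D\|_F\le6m\sqrt k$ and $x^Ty\ge\|x\|^2/2$. The latter implies $\|y\|\ge\|x\|/2$.

Since $|\operatorname{supp}y|\le k$, we can choose a $k$-element set $I\subseteq I_0\setminus\operatorname{supp}y$. Lemma 3.2 gives
$$\|(\mathcal Ty^{m-2})_I\|_*\le4k+\sqrt k\,\|D\|_F\le8mk.\qquad\square$$

Now fix $m$ and $\phi$, and put
$$L=\ln n,\qquad a=\frac1{700\phi},\qquad s=\frac{m^2}a.$$
Let $k$ be an integer within distance $1$ of $24mL/\ln L$. For $m\ge3$, let $K$ be an integer within distance $1$ of $L^{2/(2m-3)}$. For $m=2$, put $K=1$. For all sufficiently large $n$,
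$$\begin{gathered}k\ge\max\{m^2,2/a\},\qquad 2k\le\min\{n,\,50mL/\ln L\},\\ s\le K\le k\quad\text{and}\quad ak^2\ge144mK\qquad\text{if }m\ge3.\end{gathered}\tag{3.1}$$

Let $\mathcal N$ be the family of tensors $\alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C$ with
$$\alpha,\beta,\gamma\in\tfrac1{3k}\mathbb Z,\qquad\tfrac12\le|\alpha|+|\beta|+|\gamma|\le1.$$
It has at most $(7k)^3$ members.

**Definition 3.4.** A symmetric triple with entries in $[-1,1]$ is *certified* if (3.1) holds and every $\mathcal T\in\mathcal N$ has the following two properties.

**(C1)** Every $K$-element set $S$ contains an $s$-element set $I$ with $\operatorname{av}_I(\mathcal T)\le\operatorname{av}_S(\mathcal T)-3a$.

**(C2)** For every $y\in\Delta_k$ with $\|y\|^2\ge a/(4mK)$, and every $k$-element set $I$ disjoint from $\operatorname{supp}y$, we have $\|(\mathcal Ty^{m-2})_I\|_*>9mk$.

When $m=2$, (C1) is omitted, and (C2) means that $\|\mathcal T_I\|_*>9mk$ for all $k$-element sets $I$.

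**Proposition 3.5.** *Suppose that the triple is certified and $(\alpha,\beta,\gamma)\ne0$. Then every global minimizer of $(\alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C)x^m$ on $\Delta$ has fewer than $2k$ nonzero entries.*

*Proof.* Scale so that $|\alpha|+|\beta|+|\gamma|=1$, and call the combination $\mathcal T$. Rounding the coefficients towards zero gives $\mathcal T'\in\mathcal N$ with $|\mathcal T-\mathcal T'|\le1/k$. Note that a $k\times k$ matrix with entries bounded by $1/k$ has nuclear norm at most $\sqrt k$.

Suppose that a global minimizer $x$ has at least $2k$ nonzero entries. If $m=2$, Lemma 3.2 gives a $k$-element set $I$ with $\|\mathcal T'_I\|_*\le4k+\sqrt k$, contradicting (C2).

Let $m\ge3$. Take $S$ from Lemma 3.1(ii), and take $I\subseteq S$ from (C1) for $\mathcal T'$. Since $2/k\le a$, we have $\operatorname{av}_I(\mathcal T)\le\operatorname{av}_S(\mathcal T)-2a$. Lemma 3.1(i) now yields
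$$v(\mathcal T)\le\operatorname{av}_I(\mathcal T)+a\le\operatorname{av}_S(\mathcal T)-a\le v(\mathcal T)+mK\|x\|^2-a.$$
Hence $\|x\|^2\ge a/(mK)\ge144/k^2$.

Lemma 3.3 therefore supplies $y\in\Delta_k$ with $\|y\|^2\ge a/(4mK)$, and a $k$-element set $I'$ disjoint from its support, such that
$$\|(\mathcal T'y^{m-2})_{I'}\|_*\le8mk+\sqrt k\le9mk.$$
This contradicts (C2). □

The next lemma shows that a random matrix rarely has such a small nuclear norm.

**Lemma 3.6.** *Let $M$ be a random symmetric $k\times k$ matrix, $k\ge2$, whose entries above the diagonal are independent with densities at most $D$. There is an absolute constant $c_0$ such that, for all $\rho>0$,*
$$\Pr\{\|M\|_*\le\rho k\}\le\left(\frac{c_0\rho D}{\sqrt k}\right)^{k(k-1)/2}.$$

*Proof.* Put $d=k(k-1)/2$. Let $\Omega\subset\mathbb R^d$ consist of the above-diagonal parts of all symmetric matrices $H$ with $\|H\|_*\le\rho k$. This set is compact and convex.

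Arrange a standard Gaussian vector $g\in\mathbb R^d$ into a symmetric matrix $G$ with zero diagonal. If $h\in\Omega$ comes from $H$, then
$$g^Th=\tfrac12\operatorname{tr}(GH)\le\tfrac12\rho k\|G\|.$$
Proposition 2.4(ii) and (iii) give $\operatorname{vol}(\Omega)^{1/d}\le c_0\rho/\sqrt k$. The probability in question is at most $D^d\operatorname{vol}(\Omega)$. □

**Proposition 3.7.** *There is $n_0(m,\phi)$ such that, for $n\ge n_0$, every $\phi$-spread triple is certified with probability at least $1-1/n$.*

*Proof.* Fix the coefficients of a member $\mathcal T$ of $\mathcal N$. One of them has absolute value between $1/6$ and $1$. Conditioning on the other two tensors shows that $\mathcal T$ is $6\phi$-spread. Below, $c_1,c_2>0$ depend only on $m$ and $\phi$, and $n$ is sufficiently large.

*Property (C1), for $m\ge3$.* Let $t$ be an entry of $\mathcal T$. The interval of length $1/(12\phi)$ centered at $\mathbb Et$ has probability at most $1/2$. Hence
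$$\mathbb E(\mathbb Et-t)_+=\tfrac12\mathbb E|t-\mathbb Et|\ge\frac1{96\phi}\ge7a.$$
Since $\mathbb Et-t\le2$, it follows that
$$\Pr\{t\le\mathbb Et-5a\}\ge a.\tag{3.2}$$

Fix a $K$-element set $S$, and put $\bar{\mathcal T}=\mathbb E\mathcal T$. Call an $s$-element set $I\subseteq S$ *low* if $\operatorname{av}_I(\bar{\mathcal T})\le\operatorname{av}_S(\bar{\mathcal T})+a$. The numbers $\operatorname{av}_I(\bar{\mathcal T})$ lie in $[-1,1]$ and have mean $\operatorname{av}_S(\bar{\mathcal T})$. Markov's inequality, applied after adding $1$, shows that the proportion of low sets is at least $a/(2+a)\ge a/3$.

A given $s$-element set shares an $m$-element subset with at most a proportion $\binom sm^2/\binom Km$ of all $s$-element subsets of $S$. A greedy choice therefore gives at least
$$\frac a3\binom Km\Big/\binom sm^2$$
low sets, no two of which share an $m$-element subset. Their averages involve disjoint sets of entries.

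By (3.2), each chosen set satisfies $\operatorname{av}_I(\mathcal T)\le\operatorname{av}_S(\bar{\mathcal T})-4a$ with probability at least $a^{\binom sm}$, independently of the others. Also, by Hoeffding's inequality,
$$\Pr\{\operatorname{av}_S(\mathcal T)<\operatorname{av}_S(\bar{\mathcal T})-a\}\le\exp\Big(-\frac{a^2}2\binom Km\Big).$$
Thus (C1) fails for the pair $(\mathcal T,S)$ with probability at most $2e^{-c_1K^m}$. Since $K^{m-1}/L\to\infty$, the total failure probability is at most
$$2(7k)^3n^Ke^{-c_1K^m}\le\frac1{2n}.$$

*Property (C2).* Fix $y$ and $I$ as in (C2). Add to $\mathcal T$ an independent symmetric tensor with independent entries uniform on $[0,1/n]$. The entries of the resulting tensor $\tilde{\mathcal T}$ have densities at most $6\phi$. Put $M=(\tilde{\mathcal T}y^{m-2})_I$. If (C2) fails for $(\mathcal T,y,I)$, then
$$\|M\|_*\le9mk+k^{3/2}/n\le10mk.$$

Because $I\cap\operatorname{supp}y=\emptyset$, different entries of $M$ above the diagonal involve disjoint sets of independent tensor entries. They are therefore independent. In each of them, the squared coefficients of the distinct tensor entries sum to at least
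$$\sum_{i_3,\dots,i_m}(y_{i_3}\cdots y_{i_m})^2=\|y\|^{2(m-2)}.$$
By Proposition 2.4(i), their densities are at most $6\sqrt2\,\phi\,(4mK/a)^{(m-2)/2}$. This bound also holds for $m=2$, where no $y$ is involved.

Lemma 3.6 bounds the failure probability for $(\mathcal T,y,I)$ by
$$\left(c_2K^{m-2}/k\right)^{k(k-1)/4}.$$
We have $K^{m-2}/k=L^{-1/(2m-3)+o(1)}$. So the logarithm of this bound is
$$-\Big(\frac{6m}{2m-3}+o(1)\Big)kL\le-3kL.$$
There are at most $(7k)^3n^{2k}$ choices of $(\mathcal T,y,I)$. The total failure probability is at most $(7k)^3n^{-k}\le1/(2n)$. □

We can now give a necessary and sufficient condition for solvability.

**Theorem 3.8.** *Fix $m\ge2$ and $\phi$, let $n\ge n_0(m,\phi)$, and put $p=2k\le50m\ln n/\ln\ln n$. Every certified triple has the following properties. In particular, a $\phi$-spread triple has them with probability at least $1-1/n$.*

(i) *$\mathcal A$ is strictly copositive if and only if all its principal subtensors of dimension $p$ are.*

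(ii) *If $\mathcal A$ is strictly copositive, then (1.1) is solvable if and only if TQEiCP$(\mathcal A_S,\mathcal B_S,\mathcal C_S)$ is solvable for some $S$ with $|S|=p$.*

(iii) *If $\mathcal A$ is strictly copositive and (1.1) is solvable, then its largest and smallest eigenvalues are the largest and smallest eigenvalues occurring in these subproblems. All eigenvectors for these two eigenvalues have fewer than $p$ nonzero entries.*

*Proof.* By Proposition 3.5,
$$v(\mathcal T)=\min_{|S|=p}v(\mathcal T_S)$$
for $\mathcal T=\mathcal A$ and, simultaneously, for all $\mathcal T=\mathcal P(\lambda)$. The first case proves (i). The second shows that the set $Z$ of Proposition 2.3 is the union of the corresponding sets for the subproblems. That proposition gives (ii) and identifies the extreme eigenvalues. Their eigenvectors are global minimizers, so Proposition 3.5 bounds their supports. □

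**Remark 3.9.** No $S_0$-condition on $\mathcal C$ is needed, and $v(\mathcal A)$ may be arbitrarily small. Proposition 3.5 covers all linear combinations of the three tensors. It therefore also applies to the pencils $\lambda\mathcal A-\mathcal B$ and $\lambda^m\mathcal A+\lambda\mathcal B+\mathcal C$ of [20, 21].

For $m=2$, the argument used only local optimality, and Lemma 3.6 gives a sharp constant. For a symmetric matrix $Q=(q_{ij})$, let $\kappa(Q)$ be the largest support size of a local maximizer of $x^TQx$ on $\Delta$. When $Q$ is nonnegative, these maximizers are eigenvectors of the quadratic problem with data $(\mathbf 1\mathbf 1^T,0,-Q)$. In Kingman's model [18], $\kappa(Q)$ is the largest number of alleles in a stable polymorphism.

**Theorem 3.10.** *Let the entries $q_{ij}$, $i\le j$, be independent.*

(i) *If they lie in $[-1,1]$ and have densities at most $\phi$, then for every $k\ge2$,*
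$$\Pr\{\kappa(Q)\ge k\}\le n^k\left(4c_0\phi/\sqrt k\right)^{k(k-1)/2}.$$

(ii) *If they are uniform on $[0,1]$, then $\kappa(Q)\ln\ln n/\ln n\to4$ in probability.*

*Proof.* Part (i) follows from Lemma 3.2 applied to $-Q$, Lemma 3.6, and a union bound over $k$-element sets. For fixed $\epsilon>0$ and $k=\lceil(4+\epsilon)L/\ln L\rceil$, the bound tends to zero. This proves the upper bound in (ii).

For the lower bound, fix $\epsilon\in(0,1)$ and put
$$k=\lfloor(4-\epsilon)L/\ln L\rfloor,\qquad\delta=\frac1{\sqrt k\ln k},\qquad\eta=\frac1{\sqrt{\ln k}}.$$
Then $\delta^k=n^{-2+\epsilon/2+o(1)}$.

*Finding a support.* Let $V=\{i:q_{ii}\le\delta\}$. With probability tending to one, $|V|\ge n\delta/2$. Join $i,j\in V$ when $q_{ij}\ge1-\delta$, and let $X$ count the $k$-cliques. Two random $k$-element subsets of $V$ share $j$ elements with probability at most $(k^2/|V|)^j$. Hence, given $V$,
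$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{j=2}^k\Big(\frac{k^2}{|V|}\Big)^j\delta^{-\binom j2}\le\sum_{j=2}^k\Big(\frac{k^2\delta^{-k/2}}{|V|}\Big)^j\to0.$$
So a $k$-clique exists with probability tending to one. Let $S$ be the lexicographically first one, and write
$$Q_S=(1-\delta/2)\mathbf 1\mathbf 1^T-I_k+F.$$
Given the diagonal of $Q$ and the graph, the entries of $F$ above the diagonal are independent and uniform on $[-\delta/2,\delta/2]$. Its diagonal entries lie in $[0,2\delta]$. By Proposition 2.4(iii) and Markov's inequality, $\|F\|\le\eta$ with probability tending to one.

*Maximizing on this face.* Suppose that $\|F\|\le\eta$. On the face indexed by $S$, the quadratic form equals $1-\delta/2-\|x\|^2+x^TFx$. Let $x$ be its unique maximizer there, and let $u$ be the uniform vector on $S$. Comparison with $u$ gives, for large $n$,
$$x^TQx\ge1-\delta,\qquad(1-\eta)\|x\|^2\le(1+\eta)/k.$$
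Thus $\|x-u\|^2=\|x\|^2-1/k\le3\eta/k$. At least $\ell=\lceil(1-12\eta)k\rceil$ coordinates of $x$ are therefore at least $1/(2k)$.

If $(Qx)_i<1-\delta$ for all $i\notin S$, then near $x$ the form strictly decreases towards every vertex outside the face. In that case $x$ is a local maximizer on $\Delta$.

*Checking the other coordinates.* Fix the diagonal, a candidate set $S\subseteq V$, and entries inside $S$ that make it a clique with $\|F\|\le\eta$. This fixes $x$. The event that no earlier set is a clique is decreasing in the remaining entries. The event that some $i\notin S$ has $(Qx)_i\ge1-\delta$ is increasing in them.

By Harris's inequality, the conditional probability of the second event, given the first, is at most
$$n\Pr\{U_1+\dots+U_\ell\le2k\delta\}\le n\frac{(2k\delta)^\ell}{\ell!}=n\,\delta^{(1-o(1))k}\to0,$$
where the $U_j$ are independent and uniform on $[0,1]$. Hence $\kappa(Q)\ge\ell=(1-o(1))k$ with probability tending to one. □

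## 4 Method and complexity results

The input is now a symmetric triple whose entries are rational numbers in $[-1,1]$ with at most $b$ bits. The integers $m$ and $\phi$ are fixed, and time is measured in bit operations.

**Algorithm 4.1 (A certified principal subtensor method)**

**Step 0** Choose $a,s,k,K$ as in Section 3.

**Step 1** Test whether the triple is certified. If so, set $p=2k$. Otherwise set $p=n$.

**Step 2** Compute $v(\mathcal A_S)$ for every $S$ with $|S|=p$. If one of these values is nonpositive, report that $\mathcal A$ is not strictly copositive and stop.

**Step 3** For each such $S$, maximize and minimize $\lambda$ over the compact set
$$\{(\lambda,x):x\in\Delta,\ \operatorname{supp}x\subseteq S,\ \mathcal P(\lambda)x^m\le0\}.$$

**Step 4** If all these sets are empty, report that (1.1) has no solution. Otherwise return a pair $(\lambda,x)$ with the largest $\lambda$ and a pair with the smallest.

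**Theorem 4.2.** *On every input, Algorithm 4.1 correctly decides whether $\mathcal A$ is strictly copositive. If it is, the algorithm decides solvability and, when solutions exist, returns both extreme eigenvalues with eigenvectors, as real algebraic numbers. For a $\phi$-spread input with $n\ge n_0(m,\phi)$, it takes time $n^{O(\ln n/\ln\ln n)}b^{O(1)}$ with probability at least $1-1/n$.*

*Proof.* For $p=n$, correctness follows from Proposition 2.3. For $p=2k$, Theorem 3.8 shows that the decisions and the two values of $\lambda$ are correct. A returned vector satisfies $\mathcal P(\lambda)x^m\le0=v(\mathcal P(\lambda))$. It is therefore a minimizer, and hence an eigenvector of the full problem.

Step 1 first checks (3.1). It then examines $n^{O(k)}$ sets and vectors, since $K\le k$. Each test in (C1) uses rational arithmetic.

For a test in (C2), introduce variables for the $k$ eigenvalues of the matrix and for their absolute values. Equate the elementary symmetric functions of the eigenvalues with the values given by the characteristic polynomial. The test becomes a feasibility problem with $2k$ variables, $O(k)$ constraints and degree at most $k$. By Proposition 2.4(iv), it takes time $k^{O(k)}b^{O(1)}$.

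If the triple is certified, Steps 2 and 3 solve $O(n^{2k})$ problems with $O(k)$ variables, $O(k)$ constraints and degree at most $m+2$. The same bound applies to each of them, and to each comparison of algebraic numbers in Step 4. Proposition 3.7 completes the proof. □

To show that these bounds are optimal, we encode a graph in a spread triple. Replicating indices to withstand constant noise was used for Nash equilibria in [5]. Here the copies provide a small set of indices on which the relevant noise is almost zero.

**Example 4.3.** Let $q$ be a large integer, and let $G$ be a graph on $\{1,\dots,N\}$ with clique number $\omega\le q$. Put
$$\epsilon=q^{-3},\qquad\delta=q^{-9},\qquad r=q^{30(q+1)},\qquad\theta=\frac{\epsilon^2}{q+1/2}.$$
For $u,w\ge1$, let $M_{uw}=0$ if $uw$ is an edge and $M_{uw}=1$ otherwise, including when $u=w$. Extend $M$ by a zero row and column indexed by $0$. Let $h_0=-\epsilon$ and $h_u=1-\epsilon$ for $u\ge1$, and put $Q=hh^T+M$.

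By the Motzkin–Straus theorem [22], the minimum of $z^TMz$ over probability vectors with $1-z_0=t$ is $t^2/\omega$. Hence, over all probability vectors,
$$\min_z z^TQz=\min_{0\le t\le1}\Big\{(t-\epsilon)^2+\frac{t^2}\omega\Big\}=\frac{\epsilon^2}{\omega+1}.\tag{4.1}$$
The minimum is attained by spreading the mass $t=\epsilon\omega/(\omega+1)$ evenly over a largest clique.

Let $n\ge(N+1)r$. Choose a map $\pi:J_n\to\{0,\dots,N\}$ whose fibers, called *classes*, all have at least $r$ elements. Define a symmetric tensor $\mathcal R$ by
$$\mathcal R_{i_1\dots i_m}=\frac14\bigg(\binom m2^{-1}\sum_{j<l}Q_{\pi(i_j)\pi(i_l)}-\theta\bigg).$$
Its entries lie in $[-\frac14,\frac12)$. If $z$ lists the class sums of $x\in\Delta$, then
$$\mathcal Rx^m=(z^TQz-\theta)/4.\tag{4.2}$$

Let $\mathcal E$ be the all-ones tensor. Let $\mathcal U,\mathcal V,\mathcal W$ be independent symmetric tensors with independent entries uniform on $\frac1n\mathbb Z\cap[0,\frac14]$. Consider the two triples
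$$\begin{aligned}\text{(I)}\quad&\mathcal A=\tfrac14\mathcal E+\mathcal U,&\mathcal B&=-\tfrac12\mathcal E+\mathcal V,&\mathcal C&=\tfrac14\mathcal E+\mathcal R+\mathcal W,\\ \text{(II)}\quad&\mathcal A=\tfrac14\mathcal E+\mathcal U,&\mathcal B&=\tfrac12\mathcal E+\mathcal V,&\mathcal C&=-\tfrac34\mathcal E+\mathcal R+\mathcal W.\end{aligned}$$
The grid has at least $n/4$ points, and an interval of length $\ell\ge1/n$ contains at most $2n\ell$ of them. So both triples are $8$-spread. Their entries have $O(\ln n)$ bits, and $\mathcal A$ is strictly copositive.

In (II), all entries of $\mathcal C$ are negative, so $\mathcal C$ is not an $S_0$-tensor. Thus (II) satisfies the hypotheses of [19, Theorem 3.7].

**Lemma 4.4.** (i) *Let $x$ be an eigenvector of* (I)*, or an eigenvector of* (II) *with $\lambda\ge1$. Then $\pi(\operatorname{supp}x)$ contains a $q$-clique of $G$.*

(ii) *If $\omega=q$, then both problems have an eigenvalue greater than $1$, with probability tending to one as $q\to\infty$, uniformly in $G$ and $n$.*

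*Proof.* In (I) we have $\mathcal P(\lambda)\ge\mathcal R$ entrywise for every real $\lambda$. For $\lambda\ge0$, this follows from $\mathcal P(\lambda)\ge\frac14(\lambda-1)^2\mathcal E+\mathcal R$. For $\lambda<0$, it follows from $\mathcal A\ge0$, $\mathcal B\le0$ and $\mathcal C\ge\mathcal R$. In (II) we have $\mathcal P(\lambda)\ge\mathcal P(1)\ge\mathcal R$ for $\lambda\ge1$.

In both cases of (i), therefore, $\mathcal Rx^m\le0$. If $\pi(\operatorname{supp}x)$ contained no $q$-clique, then (4.1), applied to the induced subgraph, would give $z^TQz\ge\epsilon^2/q>\theta$. The same inequality holds if $z_0=1$. This contradicts (4.2) and proves (i).

For (ii), fix a clique $u_1,\dots,u_q$ and put $u_0=0$. For $j=0,\dots,q$ in turn, look for an index $i_j$ in class $u_j$ such that the entries of $\mathcal U,\mathcal V,\mathcal W$ at
$$(i_j,i_l,i_0,\dots,i_0),\qquad0\le l\le j,$$
are all at most $\delta$.

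Each candidate involves at most $3(q+1)$ entries. These have not been examined before, and different candidates involve different entries. Each entry is at most $\delta$ with probability at least $\delta$. So the selection fails with probability at most
$$(q+1)\big(1-\delta^{3(q+1)}\big)^r\le(q+1)\exp\big(-q^{3(q+1)}\big).$$

Suppose that it succeeds. Let $x$ spread the mass $t=\epsilon q/(q+1)$ evenly over $i_1,\dots,i_q$ and put mass $1-t$ at $i_0$. By (4.1) and (4.2), for $q\ge4$,
$$\mathcal Rx^m=-\frac{\epsilon^2}{4(2q+1)(q+1)}\le-\frac{q^{-8}}{12}.$$
The selection controls all tuples in the support with at most two indices different from $i_0$. The other tuples have total weight at most $m^3\epsilon^3$. Thus
$$(\mathcal U+\mathcal V+\mathcal W)x^m\le3\delta+m^3\epsilon^3=(3+m^3)q^{-9}.$$
In both triples, $\mathcal P(1)=\mathcal R+\mathcal U+\mathcal V+\mathcal W$. Hence $v(\mathcal P(1))<0$ for large $q$, and Proposition 2.3 gives an eigenvalue greater than $1$. □

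We use the randomized exponential time hypothesis through the following consequence [17]: no randomized algorithm with bounded error decides $3$-colorability of $\nu$-vertex graphs in time $2^{o(\nu)}$.

**Theorem 4.5.** *Fix $m\ge2$.*

(i) *For all large $n$, there is an $8$-spread triple with strictly copositive $\mathcal A$ such that, with probability tending to one, (1.1) is solvable and every eigenvector has at least $\ln n/(31\ln\ln n)$ nonzero entries. No principal subproblem of smaller dimension is solvable.*

(ii) *Assume the randomized exponential time hypothesis. No algorithm decides solvability in time $n^{o(\ln n/\ln\ln n)}$, with success probability at least $3/4$, for every $8$-spread triple with $O(\ln n)$-bit entries and strictly copositive $\mathcal A$.*

(iii) *The lower bound in* (ii) *also holds for deciding whether the largest eigenvalue exceeds $1$, even if in addition $\mathcal C$ is not an $S_0$-tensor.*

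*Proof.* For (i), take the largest $q$ with $(q+1)q^{30(q+1)}\le n$. Then $q=(\frac1{30}+o(1))\ln n/\ln\ln n$. Apply Lemma 4.4 to triple (I) for the complete graph on $q$ vertices. The proof of Lemma 4.4(i) uses only $\mathcal P(\lambda)x^m=0$, so it also applies to eigenvectors of principal subproblems.

For (ii) and (iii), we use the usual grouping reduction to the clique problem; compare [8]. Given a graph with $\nu$ vertices, split its vertices into $q=\lceil\sqrt{\nu/\ln\nu}\,\rceil$ groups of size at most $\lceil\nu/q\rceil$. If some group has no proper $3$-coloring, answer no.

Otherwise, let the vertices of $G$ be the proper $3$-colorings of the individual groups. Join two of them if they belong to different groups and together form a proper coloring. Then $\omega\le q$, with equality exactly when the original graph is $3$-colorable. Moreover,
$$N\le q\,3^{\lceil\nu/q\rceil}=e^{O(q\ln q)}.$$

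Take $n=(N+1)r$. Then $\ln n=\Theta(q\ln q)$, so the triples of Example 4.3 can be sampled in time $2^{o(\nu)}$. Also,
$$\frac{(\ln n)^2}{\ln\ln n}=\Theta(q^2\ln q)=\Theta(\nu).$$
Run the supposed algorithm on (I) for part (ii), or on (II) for part (iii). By Lemma 4.4, this decides $3$-colorability with probability at least $3/4-o(1)$ in time $2^{o(\nu)}$, a contradiction. □

**Remark 4.6.** The noise cannot be allowed to be polynomially small. In Example 4.3, restrict the noise to $\frac1n\mathbb Z\cap[0,\delta]$. The triples are then $2q^9$-spread, and the selection in Lemma 4.4 succeeds with any nonempty classes. Use groups of one vertex in the preceding reduction, and let $n$ be a large power of $\nu$. This shows that, for every fixed $c>0$, deciding solvability of $\lceil n^c\rceil$-spread triples is NP-hard under randomized reductions.

## 5 Conclusions

For symmetric tensors of fixed order, with a strictly copositive leading tensor and a fixed amount of independent noise, solvability of TQEiCP is determined with high probability by principal subproblems of dimension $O(\ln n/\ln\ln n)$. The same holds for its extreme eigenvalues. This bound has the right order, and under the randomized exponential time hypothesis the resulting exact method has the right order of exponent. For uniform random matrices, the same volume estimate determines the largest support of a local maximizer, including the constant $4$.

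The results are asymptotic. For $m\ge3$ the threshold $n_0(m,\phi)$ given by the proof is very large, and we make no claim about practical performance. We have not treated nonsymmetric tensors, or determined the complexity for noise levels between constant and inverse polynomial.
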